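# Pinning by Sampling Noise: A Phase Diagram for Denoising Generation by Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser without a noise label defines one fixed landscape, and sampling from it is gradient ascent. We ask when this ascent produces new data with the right distribution, using the exact score of $M$ independent samples from a smooth $m$-dimensional manifold. With noise floor $\sigma$, the endpoints memorize when $\sigma\ll M^{-1/m}$ and collapse to the population modes when $\sigma\gg(\log M/M)^{1/(m+2)}$. For $M^{-1/m}\ll\sigma\ll M^{-1/(m+2)}$ they generalize: their law converges to the population, and their nearest training neighbors have the same Poisson limit as those of a fresh sample. No posterior or landscape condition is assumed. In large ambient dimension we also locate the onset of collapse, including its constant, and find the limiting dynamics. Throughout, diversity is preserved by the spurious maxima that sampling noise creates.

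## 1 Introduction and Background

A diffusion model with the exact empirical score returns its training set. Its ability to generalize is therefore usually attributed to errors in the learned score. Removing the noise label suggests another explanation. The regression target becomes the gradient of a single log density (Zhou et al., 2026a), and the outputs are local maxima of that density, which need not be training points. This leads to our question:

> *When does exact optimization of the empirical landscape sample from the population?*

**From a designed grid to random data.** Zhou, Zhang and Wright (2026b) prove fidelity and coverage for *stopped* trajectories, under posterior and landscape assumptions. For an interlaced grid in an affine space, they also find bandwidths at which the *endpoints* are diverse and avoid the training set. They leave open whether such a window exists on general manifolds. Their construction uses periodicity and a uniform reference density, so nothing pulls its trajectories along the manifold.

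**What stops the ascent?** A nonuniform density pulls every trajectory toward a mode, and the population score does send almost all mass there. The empirical landscape, however, is rough at scale $\sigma$. Each of its small hills can be formed by many training points while still being steep enough to hold a trajectory. A trajectory that reaches the manifold with the correct distribution then stays where it arrived. We call this *pinning*.

**Relation to prior work.** We start from the source–sink lemma of Zhou et al. (2026b). Related flux arguments underlie gravitational allocation (Nazarov et al., 2007; Chatterjee et al., 2010), Poisson flow (Xu et al., 2022), and Beckmann transport (Cheuk-Kit et al., 2026). These transports end on their sinks, so an empirical sink yields training points. Pham et al. (2025) observe spurious attractors between memorization and generalization. Scarvelis et al. (2025) and Shen et al. (2026) obtain new samples from modified or coarsely learned scores.

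Kernel gradient lines are known to be consistent when the gradient is estimated uniformly well (Arias-Castro et al., 2016; Arias-Castro and Qiao, 2026). Our collapse phase adapts that argument and is the routine part of this paper. The main results concern bandwidths at which uniform gradient estimation fails.

We borrow three proof ideas. Excluding long, nearly flat gradient curves follows Nazarov et al. (2007). Selecting times with a uniformly fast past follows Pliss (1972). Counting local modifications is the finite-energy method of percolation (Burton and Keane, 1989).

Our contributions are the following.

- **A generalization window on every smooth compact manifold.** We answer the open question for independent data and determine both exponents of the window.
- **Non-memorization at the level of a fresh sample.** We identify the local law of the training set as seen from an output.
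- **A sharp onset of collapse.** In large ambient dimension, we find the critical constant and the limiting dynamics for every intrinsic dimension.

## 2 A Fixed Landscape and Its Three Phases

### 2.1 Random data, exact score

Let $\mathcal M\subset\mathbb R^D$ be a compact $C^\infty$ submanifold without boundary, of dimension $m\ge1$. Let $Q$ have a smooth positive density $q$ on $\mathcal M$. The training set $\mathcal S_M=\{\mu_1,\dots,\mu_M\}$ is drawn independently from $Q$.

The model acts on $\mathbb R^d=\mathbb R^D\times\mathbb R^{d-D}$. We allow either *fixed dimension*, $d=D\ge m+3$, or *growing dimension*, $d\to\infty$. All limits are taken as $M\to\infty$, with $\sigma=\sigma_{\min}\to0$ and $\sigma_{\max}\to\infty$.

Put $\widehat p_s=M^{-1}\sum_j\mathcal N(\cdot\,;\mu_j,s^2I_d)$. With log-uniform noise levels and the usual weight $s^2$, the unconditioned denoising loss is minimized by $\nabla\log p$, where
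$$
p(x)\propto\int_\sigma^{\sigma_{\max}}s\,\widehat p_s(x)\,ds .
$$
This score is a positive multiple of $\bar\mu(x)-x$, where $\bar\mu(x)$ averages the $\mu_j$ with weights proportional to $\int_\sigma^{\sigma_{\max}}\mathcal N(x;\mu_j,s^2I_d)\,ds/s$. We use the normalized ascent
$$
\dot x=\bar\mu(x)-x,\qquad x(0)\sim\mathcal N(0,\sigma_{\max}^2I_d).
\tag{1}
$$
Write $x_\infty$ for its limit and $z_\infty$ for a nearest point of $\mathcal M$ to $x_\infty$. Let $\mathcal P_\infty$ be the law of $x_\infty$ *given the training set*. Let $\varphi_t$ be the gradient flow of $\log q$ on $\mathcal M$.

### 2.2 Two ratios decide the endpoint

Set
$$
n=M\sigma^m,\qquad a=M\sigma^{m+2}.
$$
A kernel sees about $n$ training points. At scale $\sigma$, the population slope has size $\sigma$ and the random slope has size $n^{-1/2}$. Their squared ratio is $a$.

**Theorem 2.1 (Memorization, generalization, collapse).**

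1. If $n\to0$, then $M^{1/m}\operatorname{dist}(x_\infty,\mathcal S_M)\to0$ in probability.

2. If $n\to\infty$ and $a\to0$, then $\operatorname{dist}(x_\infty,\mathcal M)=O_{\mathbb P}(\sigma^2)$ and $W_1(\mathcal P_\infty,Q)\to0$ in probability. Moreover,
$$
\Big(z_\infty,\ \sum_{j}\delta_{M^{1/m}(\mu_j-z_\infty)}\Big)\Longrightarrow(Z,\Xi).
\tag{2}
$$
Here $Z\sim Q$ and, given $Z$, the process $\Xi$ is Poisson with intensity $q(Z)$ on $T_Z\mathcal M$. For $m\ge2$, (2) also holds with $x_\infty$ in place of $z_\infty$.

3. If $a/\log M\to\infty$ and $q$ is a Morse function, then $W_1(\mathcal P_\infty,(\varphi_\infty)_\#Q)\to0$ in probability. The limit is supported on the finitely many local maxima of $q$.

Appendix B gives the proof. An independent test point has exactly the limit (2). For example, Zhou et al. (2026a,b) flag an output when its nearest training distance is below $2/3$ of its second-nearest. In phase 1 the flag probability tends to $1$. In phase 2, for $m\ge2$, it tends to $(2/3)^m$, the value for real held-out data.

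**Remark 2.2 (The population score collapses).** The proof of part 3 applies to the population objective with the sampling noise set to zero. For Morse $q$, its endpoints collapse along every sequence $\sigma\to0$. In phase 2, the empirical score thus generates the correct endpoint distribution while the population score does not.

## 3 The Onset of Mode Collapse

### 3.1 Rare traps along a long path

The following calculation is heuristic. Once $a$ is large, the drift dominates the noise at most locations. But a trajectory must cross about $1/\sigma$ kernel widths to move macroscopically, and one trap is enough to stop it. For a Gaussian kernel, noise cancels the drift at $z$ with probability about $e^{-a\mathcal I(z)}$, where
$$
\mathcal I(z)=(4\pi)^{m/2}\,\frac{|\nabla q(z)|^2}{q(z)} .
$$
This suggests comparing $a\mathcal I(z)$ with $\log(1/\sigma)$. The obstacle to a proof is that a trajectory never meets fresh randomness. Every training point affects its entire past, and the flow can amplify that effect exponentially.

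### 3.2 The critical constant and the limiting dynamics

Population drift in (1) acts on the time scale $\sigma^{-2}$. Let $\mathcal P_T$ be the law of $x(T/\sigma^2)$ given the training set, and define
$$
\lambda_c=\frac1{\max_{\mathcal M}\mathcal I},\qquad
t_\lambda(z)=\inf\{t\ge0:\lambda\,\mathcal I(\varphi_tz)\le1\}.
$$

**Theorem 3.1 (Sharp pinning transition).** Suppose that $n\to\infty$, that $d\ge\sigma^{-1}\log(1/\sigma)$, and that $d$ and $\sigma_{\max}$ are bounded by powers of $1/\sigma$. Suppose also that
$$
\frac{M\sigma^{m+2}}{\log(1/\sigma)}\longrightarrow\lambda\in[0,\infty).
$$
Fix $T\in(0,\infty)$. Convergence below is weak convergence in probability.

1. If $\lambda<\lambda_c$, then $\mathcal P_T\to Q$.
2. If $\lambda>\lambda_c$, then neither $\mathcal P_T$ nor $\mathcal P_\infty$ converges to $Q$.
3. For all but countably many $\lambda$, $\mathcal P_T$ converges to the law of $\varphi_{T\wedge t_\lambda(Z)}(Z)$, where $Z\sim Q$.

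Appendix C gives the proof. In the limit, a trajectory moves at full population speed where $\lambda\mathcal I>1$ and stops on reaching $\{\lambda\mathcal I\le1\}$. For nonconstant $q$, the critical floor is
$$
\sigma_c\sim\left(\frac{\log M}{(m+2)(4\pi)^{m/2}\,M\,\max(|\nabla q|^2/q)}\right)^{1/(m+2)} .
$$
At this floor, $d\ge M^{1/(m+1)}$ suffices for the lower bound on $d$.

## 4 Conclusion

Exact empirical-score optimization generalizes on curved, nonuniform, randomly sampled data. The noise floor must be large enough to blend training points, and small enough for sampling noise to resist the population drift.

Theorem 2.1 concerns infinite-time endpoints in either dimension regime, but leaves a logarithmic gap at the upper edge of the window. Theorem 3.1 closes that gap in large ambient dimension, for every finite $T$. We have not proved its pinning statement for $T=\infty$ or for fixed $d$. Discrete schedules and learned scores are also outside our results.

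## Notation and Rough Guide

Appendix A rescales the dynamics and separates drift from noise. Appendices B and C prove the two theorems. Constants $c,C$ may change between lines and never depend on $M$. "With high probability" means with probability tending to one.

| Notation | Meaning |
|---|---|
| $\mathcal M_\sigma=\mathcal M/\sigma$, $\xi_j=\mu_j/\sigma$ | Rescaled manifold and data |
| $\Pi u$, $\nu(u)=u-\Pi u$ | Nearest point on $\mathcal M_\sigma$ and normal offset |
| $P_\xi$, $P$ | Tangent projectors at $\xi$ and at $\Pi u$ |
| $k(y)=e^{-\lvert y\rvert^2/2}$ | Gaussian kernel |
| Tube | A set $\{\lvert\nu\rvert\le A\}$ with $A$ fixed |

## A The Rescaled Landscape

### A.1 Starting at the noise floor

**Lemma A.1 (Zhou et al., 2026b, Appendices A, C and I).** For every training set, each trajectory of (1) converges to a critical point of $p$ in $\operatorname{conv}\mathcal S_M$. The sampler can be coupled with $Y\sim\widehat p_\sigma$ so that it passes through $Y$ with probability at least $1-C/\sigma_{\max}$.

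*Proof.* We recall their argument. The density $p$ is analytic with compact positive superlevel sets, so Łojasiewicz's theorem gives convergence. Critical points satisfy $x=\bar\mu(x)$.

Let $U=\int_\sigma^{\sigma_{\max}}s\widehat p_s\,ds$. The heat equation gives $\nabla\cdot(U\nabla\log U)=\widehat p_{\sigma_{\max}}-\widehat p_\sigma$. Kill the flow of $\nabla\log U$ at rate $\widehat p_\sigma/U$, and let $\mathsf T_t$ be the resulting evolution of densities. Then $\frac d{dt}\mathsf T_tU=-\mathsf T_t\widehat p_{\sigma_{\max}}$.

Each path is bounded and hence almost surely killed, so $\int_0^\infty\mathsf T_t\widehat p_{\sigma_{\max}}dt=U$. Started from $\widehat p_{\sigma_{\max}}$, the killing location therefore has density $\widehat p_\sigma$. Finally, $\widehat p_{\sigma_{\max}}$ is within total variation $C/\sigma_{\max}$ of our initialization. ∎

We may thus start from $Y=\mu_J+\sigma(G,G')$, where $J$ is uniform, $(G,G')$ is standard Gaussian in $\mathbb R^D\times\mathbb R^{d-D}$, and both are independent of the data. By symmetry take $J=1$.

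We condition on $\mu_1=z_0$, on $G$, and on a value of $G'$ with $|G'|^2\le d+d^{2/3}$, a bound that holds with high probability. All estimates are uniform in $G'$. Constants may depend on $(z_0,G)$, which is integrated out at the end by dominated convergence.

The last $d-D$ coordinates of $x/\sigma$ equal $e^{-t}G'$. The first $D$ coordinates solve
$$
\dot u=B_t(u):=\frac{\nabla f_t(u)}{g_t(u)},\qquad u(0)=\xi_1+G,
$$
where
$$
f_t=\frac1n\sum_jK_t(\cdot-\xi_j),\qquad g_t=\frac1n\sum_jL_t(\cdot-\xi_j),
$$
$$
K_t(y)=\int k(y/s)\,\rho_t(ds),\qquad L_t(y)=\int s^{-2}k(y/s)\,\rho_t(ds).
$$
Here $\rho_t$ is the probability measure on $[1,\sigma_{\max}/\sigma]$ with density proportional to $s^{1-d}\exp(-e^{-2t}|G'|^2/2s^2)$.

In fixed dimension, $\rho_t\to\rho_*=(d-2)s^{1-d}ds$, and the density is at most $Cs^{-m-2}$. In growing dimension, the log density has derivative at most $-c_\epsilon d/s$ for $s\ge1+\epsilon$. So the density at $s\ge1+2\epsilon$ is at most $\epsilon^{-1}(s/(1+2\epsilon))^{-c_\epsilon d}$. Thus $\rho_t\to\rho_*=\delta_1$, and the density on $[2,\infty)$ is at most $e^{-cd}s^{-m-3}$.

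These statements are uniform in $t\in[0,\infty]$. They give, for every $i$,
$$
|\nabla^iK_t|+|\nabla^iL_t|+|y|^2L_t\le C(1+|y|)^{-m-1},
\tag{A.1}
$$
and, in growing dimension,
$$
|\nabla^iK_t|+|\nabla^iL_t|\le C\big(e^{-|y|^2/16}+e^{-cd}\big).
\tag{A.2}
$$
A subscript $*$ will mean that $\rho_t$ is replaced by $\rho_*$.

### A.2 Sampling noise

Define
$$
\mathcal Z(\phi)=\frac1n\sum_j\phi(\xi_j)-\sigma^{-m}\!\int\phi(\mu/\sigma)\,Q(d\mu),
$$
$$
\|\phi\|_u=\max_{i\le D+1}\sup_\xi\,(1+|\xi-u|)^{m+1/2}|\nabla^i\phi(\xi)|,
\qquad
\mathscr N(u)=\sup_{\|\phi\|_u\le1}|\mathcal Z(\phi)|.
$$
Then
$$
\mathscr N(u')\le(1+|u-u'|)^{m+1/2}\mathscr N(u).
\tag{A.3}
$$
Let $\bar f_t,\bar g_t$ be the population versions of $f_t,g_t$. By (A.1), every derivative of $f_t-\bar f_t$ and $g_t-\bar g_t$ at $u$ is $O(\mathscr N(u))$. Also $\|\nabla^i(K_t-K_*)\|_0\to0$ uniformly in $t$. Replacing $K_t$ by $K_*$ in a noise term therefore costs $o(\mathscr N(u))$.

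**Lemma A.2 (Noise on a set of cells).** Let $S$ consist of at most $\ell$ points of $\mathbb Z^D$ in a tube. For $p\ge\max(\ell,2)$,
$$
\Big\|\Big(\sum_{w\in S}\mathscr N(w)^2\Big)^{1/2}\Big\|_{L^p}\le C\big(\sqrt{p/n}+p/n\big).
$$

*Proof.* **Reduction to fixed test functions.** Take lattice translates $\chi_b$ of a smooth bump with $\sum_b\chi_b^2=1$. Expand each $\chi_b\phi$ in a real Fourier basis $(e_l)$ on a cube containing its support. With $\omega(y)=(1+|y|)^{-m-1/2}$,
$$
\mathscr N(w)\le C\sum_l(1+|l|)^{-D-1}\sum_b\omega(w-b)\,|\mathcal Z(\chi_be_l)|.
$$
Only $b$ near $\mathcal M_\sigma$ contribute, and a ball of radius $R\ge1$ contains $O(R^m)$ of these. By Minkowski's inequality it suffices to treat one $l$.

Put $\mathcal Z_b=\mathcal Z(\chi_be_l)$. By Cauchy–Schwarz, $\sum_{w\in S}(\sum_b\omega(w-b)|\mathcal Z_b|)^2\le C\sum_b\alpha_b\mathcal Z_b^2$, where $\alpha_b=\sum_{w\in S}\omega(w-b)$. We have $\alpha_b\le C$ and $\sum_b\alpha_b\le C\ell$. So $\alpha/C$ is a convex combination of indicators of sets $S'$ with $|S'|\le\ell$, and it suffices to treat one such set.

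**Concentration.** A $1/2$-net of the unit sphere of $\mathbb R^{S'}$, with at most $5^\ell$ points $\beta$, gives
$$
\Big(\sum_{b\in S'}\mathcal Z_b^2\Big)^{1/2}\le2\max_\beta\mathcal Z\Big(\sum_b\beta_b\chi_be_l\Big).
$$
Each variable on the right has independent centered summands of size $O(1/n)$ and total variance $O(1/n)$. The conditioned point adds $O(1/n)$. Bernstein's inequality gives the stated $L^p$ bound, and the maximum costs a factor $5^{\ell/p}\le5$. ∎

In particular, $\mathscr N(\xi_1)=O_{\mathbb P}(n^{-1/2})$ when $n\ge1$. When $n\ge\log M$, a union bound gives, with high probability,
$$
\sup_{\rm tube}\mathscr N\le C\sqrt{\log M/n}.
\tag{A.4}
$$

### A.3 Normal contraction and tangential drift

Put
$$
\kappa_t(\nu)=\int(2\pi s^2)^{m/2}k(\nu/s)\rho_t(ds),\qquad
\gamma_t(\nu)=\int s^{-2}(2\pi s^2)^{m/2}k(\nu/s)\rho_t(ds).
$$

**Lemma A.3 (Population field).** Let $z\in\mathcal M$ and $u=z/\sigma+w$ with $w$ bounded. Split $w=w_\parallel+w_\perp$ at $z$. Uniformly in $z$ and $t$, and in $C^1$ with respect to $w$,
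$$
\bar g_t=q(z)\gamma_t(w_\perp)+O(\sigma),\qquad
\nabla\bar f_t=-q(z)\gamma_t(w_\perp)w_\perp+O(\sigma).
$$
If $w_\parallel=0$, then $P\nabla\bar f_t=\sigma\kappa_t(w_\perp)\nabla q(z)+O(\sigma^{3/2})$. In growing dimension, $\bar f_t=q(z)\kappa_t(w_\perp)+O(\sigma)$.

*Proof.* Scale $s$ contributes $s^m\Psi(\sigma s,w/s)$ to $\bar f_t$, where $\Psi(h,w)=h^{-m}\int k(w+(z-\mu)/h)\,Q(d\mu)$. For $h\le1$, write $\mu=z+hy+\frac{h^2}2\mathrm{II}(y,y)+O(h^3|y|^3)$ near $z$, where $\mathrm{II}$ is the second fundamental form. Taylor expansion under the Gaussian integral gives
$$
\Psi=(2\pi)^{m/2}k(w_\perp)\Big[q+h\langle\nabla q,w_\parallel\rangle+\tfrac{hq}2\big\langle w_\perp,\mathrm{II}(w_\parallel,w_\parallel)+\operatorname{tr}\mathrm{II}\big\rangle\Big]+O(\min\{h,h^2\})
$$
in $C^2$. For $h\ge1$ the formula holds because $\Psi$ is bounded in $C^2$.

Each derivative in $u$ supplies a factor $1/s$. The curvature term has no tangential derivative at $w_\parallel=0$, and $\min\{h,h^2\}\le h^{3/2}$. Now integrate in $s$, using $\int s^{m+1/2}d\rho_t\le C$. For the last claim use $\int s^{m+1}d\rho_t\le C$. ∎

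**Lemma A.4 (Dynamics in a tube).** Let $u$ lie in a tube, put $z=\sigma\Pi u$, and suppose $\sigma+\mathscr N(u)$ is small enough. Then $g_t(u)\ge c$, and $E_t=B_t+\nu$ has the following properties.

(a) $|E_t|+|DE_t|\le C(\sigma+\mathscr N)$, and the symmetric part of $DB_t$ is at most $C(\sigma+\mathscr N)$. Along the flow,
$$
\tfrac d{dt}|\nu|\le-|\nu|+C(\sigma+\mathscr N),\qquad \tfrac d{dt}\Pi u=(P+O(\sigma))E_t .
$$

(b) The tangential part is
$$
PE_t=\sigma\frac{\kappa_t(\nu)}{\gamma_t(\nu)}\nabla\log q(z)+\frac{P\nabla(f_t-\bar f_t)}{q(z)\gamma_t(\nu)}+O(\sigma^{3/2}+\mathscr N^2).
$$

(c) If $B_t(u)=0$, then $|\nu(u)|\le C\sigma$.

*Proof.* In the frame at $z$, $\nu=w_\perp+O(\sigma)$ in $C^1$. Insert Lemma A.3 into $E_t=(\nabla f_t+g_t\nu)/g_t$, and use $D\Pi=P+O(\sigma)$ and $(D\Pi)\nu=0$. This proves (a) and (b).

If $B_t(u)=0$, then $u$ is the average of the $\xi_j$ with weights $L_t(u-\xi_j)$. The normal component of $\xi_j-\Pi u$ is at most $C\sigma|\xi_j-\Pi u|^2\le4C\sigma|\xi_j-u|^2$. By (A.1), $n^{-1}\sum_j|\xi_j-u|^2L_t(u-\xi_j)\le C(1+\mathscr N(u))$. Dividing by $g_t$ proves (c). ∎

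## B Proof of the Three Phases

### B.1 Memorization and collapse

**Memorization.** Let $n\to0$, and consider $\langle\nabla f_t(u),u-\xi_1\rangle$ on the sphere $|u-\xi_1|=|G|+1$. The point $\xi_1$ contributes at most $-c/n$. By (A.1), the other points contribute at most
$$
\frac Cn\sum_{j\ge2}(1+|\xi_j-\xi_1|)^{-m-1},
$$
which has bounded expectation. With high probability the ball is therefore invariant. Thus $|x_\infty-\mu_1|=O_{\mathbb P}(\sigma)=o_{\mathbb P}(M^{-1/m})$, proving part 1.

**Collapse.** Let $a/\log M\to\infty$. By (A.4), $\mathscr N=o(\sigma)$ on the tube, which is then invariant. By Lemma A.4, the path $z(t)=\sigma\Pi u(t/\sigma^2)$ has bounded speed and satisfies
$$
\dot z=\frac{\kappa_*(0)}{\gamma_*(0)}\nabla\log q(z)+o(1)\qquad\text{uniformly for }t\ge\sigma .
$$
Almost every $z_0$ lies in the basin of a nondegenerate maximum $\varphi_\infty(z_0)$. The path enters any fixed small ball around that maximum, and the field points strictly inward on its boundary. With Lemma A.4(c), this gives $x_\infty-\varphi_\infty(\mu_J)\to0$ in probability. Endpoints are bounded, so the law of large numbers proves part 3.

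### B.2 Ascent in a stationary Gaussian field

**Lemma B.1.** Let $W$ be a smooth centered stationary Gaussian field on $\mathbb R^m$ with positive spectral density. For almost every starting point, gradient ascent on $W$ converges almost surely to a nondegenerate local maximum.

*Proof.* **A long path contains a flat arc.** With probability tending to one as $R\to\infty$, $\|W\|_{C^2(B(0,2R))}\le\log R$. On this event, suppose the path leaves $B(0,R)$. Up to its exit, $\int|\nabla W|\,|dy|\le2\log R$.

Cut the path into at least $cR$ arcs, each starting within $\sqrt m$ of a lattice point $b$ and ending at distance $\sqrt m+2m+4$ from $b$. One arc has $\int|\nabla W|\,|dy|\le\epsilon:=C\log R/R$. It crosses the shells
$$
A_i(b)=\{2i\le|y-b|-\sqrt m\le2i+1\},\qquad i=1,\dots,m+1.
$$
In each shell, at least half of the radii are attained at points where $|\nabla W|\le2\epsilon$. Taking balls of radius $\epsilon/\log R$ around these points gives
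$$
v_i(b):=\operatorname{vol}\{y\in A_i(b):|\nabla W(y)|\le3\epsilon\}\ge c(\epsilon/\log R)^{m-1}.
$$

**Flat arcs are unlikely.** Gradients at distinct points are jointly nondegenerate, because the spectral density is positive. The shells are compact and disjoint, so the joint density of the gradients at one point from each shell is uniformly bounded. Hence $\mathbb E\prod_iv_i(b)\le C\epsilon^{m(m+1)}$. By Markov's inequality and a union bound over $b$, the probability of such an arc is at most
$$
CR^m(\epsilon\log^{m-1}R)^{m+1}\longrightarrow0.
$$
The path is therefore almost surely bounded.

**The limit.** Since $\nabla W$ is smooth and has bounded one-point density, it almost surely has no degenerate zero (Azaïs and Wschebor, 2009, Proposition 6.5). A bounded gradient path then converges to a critical point. The stable manifolds of the countably many critical points that are not maxima have measure zero. Fubini's theorem finishes the proof. ∎

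### B.3 Pinning and the Poisson limit

Now let $n\to\infty$ and $a\to0$, so that $\sigma=o(n^{-1/2})$.

**The local limit.** The fields $\sqrt n\,\mathcal Z(K_*(\xi_1+w-\cdot))$ converge in law in $C^2_{\rm loc}(\mathbb R^D)$ to a centered Gaussian field $W$. Lindeberg's theorem gives the finite-dimensional limits, and Lemma A.2 with (A.3) gives tightness. The covariance is
$$
q(z_0)\int_{T_{z_0}\mathcal M}K_*(w-y)K_*(w'-y)\,dy .
$$
On the tangent space, $W$ is stationary. Its spectral density is positive because $K_*$ is a mixture of Gaussians.

Along a subsequence, use Skorokhod's representation so that this convergence holds, and $\sqrt n\mathscr N(\xi_1)$ is bounded, almost surely. By Lemma A.3, $w=u-\xi_1$ satisfies, uniformly in $t$ and on bounded sets,
$$
\dot w_\perp=-w_\perp+O(n^{-1/2}),\qquad
\dot w_\parallel=n^{-1/2}\,\frac{\nabla_\parallel W(w)+o(1)}{q(z_0)\gamma_*(w_\perp)} .
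$$
On the time scale $\sqrt n$, the normal part vanishes and $w_\parallel$ converges to ascent on $W$ from $G_\parallel$. By Lemma B.1, for almost every $G$, that ascent ends at a nondegenerate maximum $y^*$.

Choose a cylinder $\mathcal C=\{|w_\parallel-y^*|\le r_1,\ |w_\perp|\le r_2\}$ with $r_2\ll r_1\ll1$. For large $M$ the trajectory enters $\mathcal C$, and the field points inward on its boundary.

On $\mathcal C$, the normal block of $\nabla^2f_\infty$ is at most $-c$, the mixed block is $O(n^{-1/2})$, and the tangential block is at most $-cn^{-1/2}$. Hence $\nabla^2f_\infty\preceq-c'n^{-1/2}$ there. Together with Lemma A.4(c), we obtain
$$
\sup_t|u(t)-\xi_1|=O_{\mathbb P}(1),\qquad |\nu(u_\infty)|=O_{\mathbb P}(\sigma).
\tag{B.1}
$$
This gives the distance bound. It also gives $\mathbb E W_1(\mathcal P_\infty,M^{-1}\sum_j\delta_{\mu_j})\le\mathbb E|x_\infty-\mu_J|\to0$, and hence the Wasserstein limit.

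**Stability under a few changes.** Adding or deleting $h$ points changes $\mathscr N$ by at most $h/n$, so it does not affect the preceding argument. Call a sample *$(h,A)$-stable* if there is a convex set $\mathcal C$ such that, after any $h$ or fewer additions and deletions that keep $\xi_1$ and the normalization $n$,
$$
u_\infty\in\mathcal C\cap B(\xi_1,A),\qquad|\nu(u_\infty)|\le A\sigma,\qquad
\nabla^2f_\infty\preceq-(A\sqrt n)^{-1}\ \text{ on }\mathcal C .
$$
For each $h$, we have shown that $\lim_{A\to\infty}\liminf_M\mathbb P((h,A)\text{-stable})=1$. Choose $h,A\to\infty$ so slowly that the sample is $(2h,A)$-stable with high probability and $A^2(n^{-1/2}+\sqrt a)\to0$. Let $\mathcal E$ be the event of $(h,A)$-stability.

**Factorial moments.** Put $\zeta_j=n^{1/m}(\xi_j-\Pi u_\infty)=M^{1/m}(\mu_j-z_\infty)$. Fix $\phi_1,\dots,\phi_r\in C_c(\mathbb R^D)$. By exchangeability,
$$
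\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\substack{j_1,\dots,j_r\ge2\\ \text{distinct}}}\prod_i\phi_i(\zeta_{j_i})\Big]
=(1+o(1))M^r\,\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_i\phi_i(\zeta_{i+1})\Big].
\tag{B.2}
$$
Delete $\xi_2,\dots,\xi_{r+1}$. Let $\tilde f$ and $\tilde u$ be the resulting landscape and endpoint, and put $\tilde\zeta_j=n^{1/m}(\xi_j-\Pi\tilde u)$.

On $\mathcal E$, strong concavity bounds $|u_\infty-\tilde u|$ by $A\sqrt n\,|\nabla(f_\infty-\tilde f)|$, evaluated at either endpoint. Suppose the deleted points have all their $\zeta_j$ bounded, or all their $\tilde\zeta_j$ bounded. Since $|\nabla K_\infty(y)|\le|y|$,
$$
n^{1/m}|u_\infty-\tilde u|\le CAn^{1/m-1/2}(n^{-1/m}+A\sigma)\le C(An^{-1/2}+A^2\sqrt a)\to0 .
$$
Given the reduced sample, the $\tilde\zeta_j$ are independent, and each lies in a fixed ball with probability $O(1/M)$. By uniform continuity, replacing $\zeta$ by $\tilde\zeta$ in (B.2) therefore costs $o(1)$.

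We may also drop $\mathbf 1_{\mathcal E}$. Indeed, $\mathcal E$ holds whenever the reduced sample is $(h+r,A)$-stable. That event has high probability and is independent of the deleted points. On it $\sigma\Pi\tilde u\to z_0$, so (B.2) converges to
$$
\prod_i\Big(q(z_0)\int_{T_{z_0}\mathcal M}\phi_i\Big).
$$
These are the factorial moments of the Poisson process, and they determine it. The point $\xi_1$ does not contribute, because $y^*\ne0$ almost surely. This proves (2).

For $m\ge2$, $M^{1/m}|x_\infty-z_\infty|=O_{\mathbb P}(n^{1/m}\sigma)=O_{\mathbb P}(\sqrt a)$, so the projection can be omitted. This completes Theorem 2.1. ∎

## C Proof of the Sharp Transition

If $a\to0$, Theorem 3.1 follows from (B.1) and the clock comparison in Section C.5. Passing to subsequences, we may assume $a\ge a_0>0$. Then $\log M\asymp\log(1/\sigma)$, $K_*=k$, and $\kappa_*(0)=\gamma_*(0)=(2\pi)^{m/2}$.

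Use the clock $r=\sigma t$, so that $\dot u_r=B(u_r)/\sigma$ and the horizon is $H=T/\sigma$. Define
$$
N=\mathscr N/\sigma,\qquad y(u)=q(\sigma\Pi u)/\sigma .
$$
We call $y$ the *height*. It is Lipschitz uniformly in $M$. Write $N_r=N(u_r)$, $y_r=y(u_r)$ and $z_r=\sigma\Pi u_r$. Fix a maximal $(1/\log M)$-separated set $\mathcal W\subset\mathcal M_\sigma$.

### C.1 Energy and ballistic times

By (A.4), with high probability,
$$
N\le C\sqrt{\log M/a}\quad\text{on the tube }|\nu|\le|G|+2 .
\tag{C.1}
$$
By Lemma A.4 the trajectory stays in this tube. For $r\ge1$ it lies in the invariant *thin tube* $|\nu|\le C\sigma\sqrt{\log M}$, and its last $d-D$ coordinates are smaller than any power of $\sigma$.

Let $V_r$ be the value of $p$ along the trajectory, normalized to equal $f_\infty/(\sigma\kappa_\infty(0))$ on $\mathbb R^D$. Lemma A.3 and the gradient structure give
$$
V_r=y_r+O(1+N_r),\qquad \dot V_r\ge c|\dot u_r|^2\qquad(r\ge1).
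\tag{C.2}
$$
Thus $\int_1^H|\dot u|^2\le CH$, and the path up to time $H$ has length at most $CH$. It meets a connected set $S$ of at most $CH$ unit lattice cubes, which we identify with their centers.

There are at most $e^{CH}$ possibilities for $S$. Apply Lemma A.2 with $p$ a large multiple of $H=o(n)$. A union bound gives, with high probability,
$$
\sum_{w\in S}N(w)^2\le CH/a .
\tag{C.3}
$$
Let $\mathcal G$ be the event that (C.1) and (C.3) hold.

Fix $A\ge1$. Call $\tau\in[\log M,H]$ *ballistic* if $\Delta_r=y_\tau-y_r$ satisfies
$$
\tau-r\le A\Delta_r,\qquad N_r\le Aa^{-1/2}(1+\Delta_r)^{1/2}\qquad\text{for all }r\le\tau .
\tag{C.4}
$$

**Lemma C.1 (Most progress is ballistic).** On $\mathcal G$, the heights in $[y_0,\max_{r\le H}y_r]$ whose first hitting time is not ballistic have measure at most $CH/A+o(H)$. The constant does not depend on $A$.

*Proof.* The first hitting time $\tau(y)$ is nondecreasing, with total variation at most $H$. Extend it by zero below $y_0$. By the weak maximal inequality, outside a set of measure $CH/A$ we have $\tau(y)-\tau(y')\le A(y-y')$ for all $y'\le y$. Since $\tau(y_r)\le r$, this is the first condition.

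If the second condition fails at a point of the cube $w$, then $|y-y(w)|\le CaN(w)^2/A^2$. By (C.3), such heights have measure at most $CH/A^2$. Finally, the heights reached before time $\log M$ have measure $O(\log^{3/2}M)$. ∎

### C.2 Moving the data locally

For $w\in\mathcal M_\sigma$ and a bounded tangent vector $v$ at $w$, let $\Theta$ be the time-$\sigma$ flow on $\mathcal M_\sigma$ of
$$
\psi(\xi)=2^{m/2+1}k(\xi-w)P_\xi v .
$$
Apply $\Theta$ to $\xi_2,\dots,\xi_M$, and denote the resulting objects by primes. Write
$$
\eta(w)=PE_\infty(w)/\sigma-\nabla\log q(\sigma w)
$$
for the velocity noise at $w$.

**Lemma C.2 (Effect and cost of a move).** On $\mathcal G$, the following hold uniformly in $w$ and time.

(a) In the tube, $|B'(u)-B(u)|\le C\sigma(e^{-c|u-w|^2}+e^{-cd})$.

(b) In the thin tube at bounded distance from $w$, $(B'-B)/\sigma=\nabla h+o(1)$, where
$$
h(u)=\langle v,u-w\rangle e^{-|u-w|^2/4}.
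$$

(c) For every event $\mathcal A\subset\mathcal G$, $\mathbb P(\Theta\mathcal A)=\mathbb E[\mathbf 1_{\mathcal A}e^\Lambda]$, where
$$
\Lambda=-a(4\pi)^{m/2}q(\sigma w)\big(|v|^2+2\langle v,\eta(w)\rangle\big)+o(a)(1+N(w)).
$$

*Proof.* **Effect.** The point $\xi$ moves by at most $C\sigma e^{-|\xi-w|^2/4}$. Also $n^{-1}\sum_je^{-|\xi_j-w|^2/8}\le C$. Thus (A.2) bounds $|\nabla(f'-f)|+|g'-g|$ by the right side of (a). The identity
$$
B'-B=\big(\nabla(f'-f)-(g'-g)B\big)/g'
$$
proves (a).

Since $\mathscr N=o(1)$, the function $(f'-f)/\sigma$ equals, up to $o(1)$ in $C^1_{\rm loc}$,
$$
-2^{m/2+1}q(\sigma w)\int_{T_w\mathcal M_\sigma}\langle\nabla k(u-w-\xi),v\rangle k(\xi)\,d\xi .
$$
On the tangent plane this equals $(2\pi)^{m/2}q(\sigma w)h(u)$ and has zero normal derivative. In the thin tube, $B=o(1)$ and $g'=(2\pi)^{m/2}q(\sigma w)+o(1)$. This proves (b).

**Cost.** Let $\mathcal J$ be the Jacobian of $\Theta$ with respect to the law of $\xi_2$. Change of variables gives $\Lambda=\sum_{j\ge2}\log\mathcal J(\xi_j)$. By Liouville's formula,
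$$
\log\mathcal J(\xi)=2^{m/2+1}\sigma\langle\nabla k(\xi-w),v\rangle+O(\sigma^2e^{-|\xi-w|^2/4}),
$$
and the derivatives of the remainder obey the same bound. Since $\mathbb E\mathcal J=1$ and $\int_{\mathbb R^m}(\partial_1k)^2=\pi^{m/2}/2$,
$$
M\,\mathbb E\log\mathcal J=-\tfrac M2\mathbb E(\log\mathcal J)^2+o(a)=-a(4\pi)^{m/2}q(\sigma w)|v|^2+o(a).
$$
The centered part of $\Lambda$ is $2^{m/2+1}n\sigma\,\mathcal Z(\langle\nabla k(\cdot-w),v\rangle)+o(a)$. By Lemma A.4(b),
$$
\mathcal Z(\langle\nabla k(\cdot-w),v\rangle)=-\sigma(2\pi)^{m/2}q(\sigma w)\langle v,\eta(w)\rangle+o(\sigma)(1+N(w)).
$$
Combining these with $n\sigma^2=a$ proves (c). ∎

By (a), the moved field obeys the same tube and speed bounds, with larger constants. As long as $|u'-u|\le1$, Lemma A.4(a) and Gronwall's inequality give
$$
|u'_\theta-u_\theta|\le\int_0^\theta\exp\Big(C\int_r^\theta(1+N)\Big)\,\frac{|B'-B|(u'_r)}\sigma\,dr .
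\tag{C.5}
$$
The constant in the exponent does not depend on the move. The term $e^{-cd}$ from (a) contributes at most $CH\exp(CH\sqrt{\log M}-cd)=o(1)$. This is where the lower bound on $d$ is used.

### C.3 Pinning where $\lambda\mathcal I<1$

**Lemma C.3 (Inserting a trap).** Fix $A$ and $\epsilon>0$. There are bounded deterministic vectors $v(w)$, $w\in\mathcal W$, with the following property for large $M$. On $\mathcal G$, for each ballistic time $\tau$, there is $w\in\mathcal W$ such that the move $(w,v(w))$ satisfies
$$
|u_\tau-w|\le C,\qquad|u'_\infty-w|\le C,\qquad
\Lambda\ge-\big((1+\epsilon)^2\lambda\mathcal I(z_\tau)+o(1)\big)\log(1/\sigma).
$$

*Proof.* We specify the moves below. It suffices to verify the conclusion along a subsequence of any sequence of samples in $\mathcal G$ and ballistic times.

**The move preserves the distant past.** For $1\le r\le r'\le\tau$, monotonicity of $V$ gives $\Delta_{r'}\le\Delta_r+C(1+N_r+N_{r'})$. By (C.4), $1+\Delta_{r'}\le C(1+\Delta_r)$, and so $N_{r'}\le C(1+\Delta_r)^{1/2}$. For $r\le1$ the last bound follows from (C.1), since then $\Delta_r\ge c\log M$. Therefore
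$$
\int_r^\tau(1+N)\le C(1+\Delta_r)^{3/2}.
$$
Also $|u_r-w|\ge c\Delta_r-C$. The Gaussian decay in Lemma C.2(a) beats this growth, so the Gaussian part of the integrand in (C.5) is at most $Ce^{-c\Delta_r^2}$. Consequently,
$$
|u'_\theta-u_\theta|\le Ce^{-c(\tau-\theta)^2}+o(1)\qquad\text{for }\theta\le\tau-C .
$$

**A flat limit.** Translate so that $\tau=0$ and $\Pi u_\tau=0$. Along a subsequence, $z_\tau\to z$. By (A.3), (C.4) and Lemma A.4, $PE/\sigma$ converges locally uniformly, and uniformly in time, to a field $b$ on $T_z\mathcal M\cong\mathbb R^m$. Its size and local Lipschitz constant are at most $C(1+|x|)^{m+1/2}$.

The speed along the past is at most $C(1+\Delta_r)^{1/2}$. So the past converges to a solution of $\dot x=b(x)$ on $(-\infty,0]$ with $x(0)=0$. Condition (C.4) forces $\nabla q(z)\ne0$. Taking this as the first coordinate direction, it also gives
$$
x_1(r)\le c_1r\qquad(r\le0).
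$$
The moved path converges to a solution $x'$ of $\dot x'=b(x')+\nabla h(x')$, with $x'-x\to0$ at $-\infty$. By dominated convergence in (C.5), for $\theta\le0$ and as long as $|x'-x|<1$,
$$
|x'(\theta)-x(\theta)|\le\int_{-\infty}^\theta e^{C_1(1+|x(r)|)^{3/2}}|\nabla h(x'(r))|\,dr .
\tag{C.6}
$$
The constants $c_1,C_1$ and the bounds on $b$ do not depend on the move or the subsequence.

It now suffices to show that $x'$ enters the interior of a smooth compact set on whose boundary $b+\nabla h$ points strictly inward. The part of the thin tube above that set then holds $u'$ forever, for large $M$.

**The cheapest trap, for $\lambda>0$.** Take $w$ nearest to $u_\tau$, and $v(w)=-(1+\epsilon)\nabla\log q(\sigma w)$. Since $a\to\infty$, (C.4) gives $N\to0$ locally. Thus $\Lambda=-a((1+\epsilon)^2\mathcal I(z)+o(1))$, and $b\equiv b_0e_1$ with $b_0=|\nabla\log q(z)|$.

Here $h=-(1+\epsilon)b_0x_1e^{-|x|^2/4}$. The distance from $x'$ to the first axis is nonincreasing while $x_1'<0$, and it vanishes at $-\infty$. So $x'$ stays on that axis, where its velocity is
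$$
b_0\big[1-(1+\epsilon)(1-x_1^2/2)e^{-x_1^2/4}\big].
$$
This is positive up to a simple zero in $(-\sqrt2,0)$. That equilibrium is linearly stable in every direction, and a small ball around it is the required set.

**A steep trap, for $\lambda=0$.** The noise need not be small in this case. Let $L_0$ bound $b$ and its Lipschitz constant on the unit ball. Choose $\delta>0$ so that $r_0=-3\delta/c_1$ satisfies $L_0|r_0|\le1/20$, and $\delta\le1/4$.

For a large constant $R$, take $w$ nearest to $\Pi u_\tau+R\,\nabla q(z_\tau)/|\nabla q(z_\tau)|$. Let $v(w)$ point opposite to $\nabla q(\sigma w)$, with length $R^{-1}e^{R^2/4+R\delta/2}$. Since $N(w)\le C$, we have $\Lambda\ge-Ca=-o(\log(1/\sigma))$. The limiting profile is
$$
h(x)=(1-x_1/R)\exp\big(R(x_1+\delta)/2-|x|^2/4\big).
$$

Let $\mathcal T=\{h\ge R^{m+2}\}$, which lies in $B(0,3R)$. On $\{h>0\}$, $\log h$ has Hessian at most $-1/2$ and maximum at least $R^2/5$. Hence $|\nabla\log h|\ge1$ on $\partial\mathcal T$. There $|\nabla h|\ge R^{m+2}>|b|$, so the field points strictly inward.

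It remains to show entry. In this step $o(1)$ refers to $R\to\infty$. On $\{x_1\le-2\delta\}$ we have $|\nabla h|\le CRe^{-R\delta/2}e^{-|x|^2/8}$. Since $x_1(r)\le-3\delta$ for $r\le r_0$, (C.6) and a continuity argument give $|x'(r_0)-x(r_0)|=o(1)$.

On $[r_0,0]$, put $\zeta=x'-x$ and $\Phi(\theta)=\int_{r_0}^\theta|\nabla h(x')|$. We have $|x|\le1/20$ on this interval. On the unit ball, $\nabla h=|\nabla h|(e_1+O(1/R))$. So, while $|\zeta|\le1/2$,
$$
|\zeta|\le2\Phi+o(1),\qquad
\zeta_1\ge(1-o(1))\Phi-\Phi/10-o(1)\ge|\zeta|/3-o(1).
$$
Stop when $|\zeta|=1/2$ or at time $0$, whichever comes first. In either case $|x'|\le1$ and $x_1'\ge-\delta/2$. Then $h(x')\ge ce^{R\delta/4}>R^{m+2}$, as required. ∎

**Proposition C.4 (No progress in the pinned region).** For $\delta\in(0,1)$, the heights first reached by time $H$ at a point with $\lambda\mathcal I\le1-\delta$ have measure $o_{\mathbb P}(H)$.

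*Proof.* Choose $\epsilon$ with $(1+\epsilon)^2(1-\delta)<1-\delta/2$. Let $\mathcal A_w\subset\mathcal G$ be the event that Lemma C.3 selects $w$ for some ballistic time with $\lambda\mathcal I(z_\tau)\le1-\delta$. The move at $w$ sends $\mathcal A_w$ into $\{|u_\infty-w|\le C\}$. A sample has only one endpoint, so
$$
\sum_w\mathbb P(\mathcal A_w)\le\sigma^{-1+\delta/2}\sum_w\mathbb P(|u_\infty-w|\le C)\le C\sigma^{-1+\delta/2}\log^mM=o(H).
$$
Each $w$ accounts for an interval of heights of bounded length. Apply Lemma C.1 and let $A\to\infty$. ∎

### C.4 Motion where $\lambda\mathcal I>1$

**Proposition C.5 (No stalling in the mobile region).** Let $\lambda,\delta>0$. With high probability, $\dot y_r\ge c$ at all times $r\in[1,H]$ before $z_r$ first lies outside $\{\lambda\mathcal I\ge1+\delta\}$.

*Proof.* Here (C.1) gives $N\le C$. Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2(1+\delta)>1+\delta/2$. By Lemma A.4, for $r\ge1$,
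$$
\dot y_r=\big\langle\nabla q(z_r),\nabla\log q(z_r)+\eta(\Pi u_r)\big\rangle+o(1).
$$
Let $\tau$ be the first time in the stated range with $\dot y_\tau\le\epsilon|\nabla q|^2/q$. Let $\mathcal A_w\subset\mathcal G$ be the event that $\tau$ exists and $w\in\mathcal W$ is nearest to $u_\tau$.

We remove the obstacle by the move $v=(1-\epsilon)\nabla\log q(\sigma w)$. On $\mathcal A_w$, $\langle v,\eta(w)\rangle\le-|v|^2+o(1)$. The move therefore increases the likelihood:
$$
\Lambda\ge a\big((1-\epsilon)^2\mathcal I(\sigma w)-o(1)\big)\ge(1+\delta/2)\log(1/\sigma).
$$

Before $\tau$ the height grows at a positive rate, so $|u_r-w|\ge c(\tau-r)-C$. By (C.5), $|u'-u|\le1$ until time $\tau-C$. Tangential speeds are bounded, so $|u'_\tau-w|\le C$.

The moved sample thus belongs to the event $\mathcal V_w$ that the path up to time $H$ has length at most $CH$ and passes within $C$ of $w$. Any sample belongs to at most $CH\log^mM$ of these events. Hence
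$$
\sum_w\mathbb P(\mathcal A_w)\le\sigma^{1+\delta/2}\sum_w\mathbb P(\mathcal V_w)\le C\sigma^{\delta/2}\log^mM\to0.\qquad∎
$$

### C.5 From local statements to the output law

**The case $\lambda=0$.** Proposition C.4 gives $\max_{r\le H}y_r-y_0=o_{\mathbb P}(H)$. By (C.2), $\int_1^H|\dot u|^2=o_{\mathbb P}(H)$. By Cauchy–Schwarz the path has length $o_{\mathbb P}(H)$, so $\sup_{r\le H}|z_r-z_0|\to0$ in probability.

**Following the gradient line when $\lambda>0$.** Call a cube *noisy* if $N(w)>a^{-1/4}$. By (C.3), the path meets $o(H)$ noisy cubes. On each, $V$ stays in an interval of bounded length. Since $V$ increases, (C.2) bounds the integral of $|\dot u|^2$ over the times $r\ge1$ spent there by $o(H)$. The length traveled in noisy cubes is therefore $o(H)$.

Elsewhere, for $r\ge1$, Lemma A.4 gives $\frac d{dr}\Pi u=\nabla\log q(z_r)+o(1)$. Let $\vartheta(t)$ be $\sigma$ times the time spent outside noisy cubes before $t/\sigma$. Gronwall's inequality gives
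$$
z_{t/\sigma}=\varphi_{\vartheta(t)}(z_0)+o(1)\qquad\text{uniformly for }t\le T .
\tag{C.7}
$$

**Identifying the clock.** If $z_0$ is critical for $q$, (C.7) already gives the limit. Otherwise put $t_\lambda^+=\inf\{t:\lambda\mathcal I(\varphi_tz_0)<1\}$. We claim that, uniformly for $t\le T$,
$$
t\wedge t_\lambda-o_{\mathbb P}(1)\le\vartheta(t)\le t\wedge t_\lambda^++o_{\mathbb P}(1).
\tag{C.8}
$$

For $t_1<t_\lambda$, the arc $\varphi_{[0,t_1]}(z_0)$ lies in $\{\lambda\mathcal I\ge1+2\delta\}$ for some $\delta>0$. Since $\vartheta(t)\le t$, (C.7) and Proposition C.5 bound the speed below until time $(t_1\wedge T)/\sigma$. The time spent in noisy cubes up to then is $o(H)$. This proves the lower bound.

Arbitrarily soon after $t_\lambda^+$, the gradient line contains an arc in $\{\lambda\mathcal I\le1-2\delta\}$ for some $\delta>0$. The density $q$ increases strictly along the line. By (C.7), crossing that arc would require first reaching heights of measure at least $cH$ inside $\{\lambda\mathcal I\le1-\delta\}$. Proposition C.4 excludes this and proves the upper bound.

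**Returning to Gaussian initialization.** The last $d-D$ coordinates in (1) decay exactly as $e^{-t}$. The point $Y$ is therefore reached at time $\log(\sigma_{\max}/\sigma)+O_{\mathbb P}(1)=o_{\mathbb P}(\sigma^{-2})$, which does not affect the limits.

If $\lambda<\lambda_c$, then $t_\lambda^+=0$ everywhere. Thus $x(T/\sigma^2)-\mu_J\to0$ in probability, proving part 1.

If $\lambda>\lambda_c$, then $t_\lambda>0$ on a nonempty open set. Extend $q$ to a bounded Lipschitz function on the ambient space. By (C.7) and (C.8),
$$
\int q\,d\mathcal P_T\ge\int q(\varphi_{T\wedge t_\lambda(z)}z)\,Q(dz)-o_{\mathbb P}(1),
$$
and the integral on the right strictly exceeds $\int q\,dQ$. Monotonicity of $V$ gives the same lower bound for $\mathcal P_\infty$. This proves part 2.

Finally, $t_\lambda\le t_\lambda^+\le t_{\lambda'}$ whenever $\lambda'>\lambda$. The monotone function $\lambda\mapsto\int\arctan t_\lambda\,dQ$ has at most countably many discontinuities. At every other $\lambda$, $t_\lambda=t_\lambda^+$ almost everywhere. Equations (C.7) and (C.8), with the law of large numbers, then prove part 3. ∎
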